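# How Long Does Flat-Lining Last? The Complexity of Retraining an Active Subspace on Its Own Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth convex function on $\mathbb R^P$ and a random search that steps only in an active subspace, repeatedly recomputed from the gradients at past iterates. Hall and Carey use such retraining in FAASTARS, observe that it can flat-line, and exclude it from their analysis. We determine its worst-case complexity when the gradient data are accurate. Retraining reaches accuracy $\varepsilon$ in $\Theta(\varepsilon^{-2})$ phases, or $\Theta(\varepsilon^{-1})$ under quadratic growth. The bounds do not involve $P$, even when the subspace is a line and the function has no low-dimensional structure. When old samples are discounted, the sharp complexity is that of gradient descent plus an additive memory term. On the sphere function the slow rate is typical: with one active direction, the errors almost surely satisfy $\sum\Delta_n<\infty$ but $\sum\Delta_n(\log n)^s=\infty$ for every $s>1$.

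## 1. Introduction

In this paper we study an optimizer that chooses its search directions from its own history. The directions determine the next samples, and the samples determine the next directions. We ask whether this loop can trap the optimizer, and for how long.

### 1.1. Derivative-Free Optimization in a Subspace

Let $f:\mathbb R^P\to\mathbb R$ be convex, with an $L$-Lipschitz gradient and a nonempty set $X^*$ of minimizers. We observe $\hat f=f+\epsilon$, where the noise has mean zero and variance $\sigma^2$.

STARS [2] is a version of the Gaussian random search of [3] tuned for noise. Hall and Carey's ASTARS [1] restricts it to a $j$-dimensional subspace with orthogonal projector $\Pi$. One step draws $u\sim N(0,\Pi)$ and sets

$$
y^+=y-h\,\frac{\hat f(y+\mu u)-\hat f(y)}{\mu}\,u,\qquad h=\frac1{4L(j+4)},\qquad \mu^4=\frac{8\sigma^2j}{L^2(j+6)^3}. \tag{1}
$$

When $\sigma=0$, the quotient is read as $\langle\nabla f(y),u\rangle$.

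### 1.2. Active Subspace (AS) Learning

An active subspace [4] is spanned by the leading eigenvectors of a sensitivity matrix, which is an average of $\nabla f\,\nabla f^\top$. FAASTARS [1] estimates this matrix from its own iterates, using the gradients of a surrogate. Under *AS retraining* it recomputes the subspace periodically from all samples collected so far.

Every FAASTARS experiment in [1] uses retraining. The theory there freezes the subspace and gives an error bound containing a term that does not decay. The authors also report *flat-lining*, in which the objective stops improving although it is not yet minimized.

Other analyses avoid this feedback or control it by an added mechanism. Random subspace descent [5] ignores the history and pays a factor $P/j$ in iterations. The methods of [6, 7] assume that the function has low rank, exactly or approximately. Ghosh et al. [8] remove the factor $P/j$ by refreshing a guidance vector before its alignment with the gradient is lost.

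Two works are closer to ours. ASEBO [9] uses a discounted sensitivity matrix and an eigenvalue threshold, but it also explores outside the subspace, and its guarantees concern the gradient estimator and the exploration rule. Liang et al. [10] show, in continuous time and without a rate, that subspace descent driven by online PCA has stationary accumulation points. We know of no earlier complexity bound for descent confined to the leading eigenspace of the accumulated matrix. The difficulty is that this space can remain exactly orthogonal to the gradient for arbitrarily many steps.

<center>∗ ∗ ∗</center>

Section 2 gives the algorithm and its complexity. Section 3 shows that the bound is sharp, first in the worst case and then along almost every run on the sphere function. Section 4 discusses limitations. The proofs are in the technical report.

## 2. Methods

### 2.1. AS Retraining

Write $q_1(W)\ge\dots\ge q_P(W)$ for the eigenvalues of $W\succeq0$. We allow both rules used in [1] for the active dimension.

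- The *fixed rule* uses a given $j\ge1$.
- The *threshold rule* uses the least $j\ge1$ with $q_1+\dots+q_j\ge\tau\operatorname{tr}W$, where $\tau\in[\frac12,1)$.

We also allow a discount factor $\beta\in[\frac12,1]$. Keeping all samples, as in [1], corresponds to $\beta=1$.

> **Algorithm 1: AS Retraining.** Input: $x_0$ and $W_0\succeq0$. For each phase $n=0,1,\dots$:
>
> 1. Choose $j_n$ by the rule. Let $\mathcal A_n$ be spanned by $j_n$ leading eigenvectors of $W_n$, with projector $\Pi_n$. Ties are broken arbitrarily.
> 2. From $y_0=x_n$, take $k_n$ steps (1) in $\mathcal A_n$, obtaining $y_1,\dots,y_{k_n}$. Set $x_{n+1}=y_{k_n}$.
> 3. Obtain estimates $\hat g_i$ of $\nabla f(y_i)$. Set $G_{n+1}=k_n^{-1}\sum_{i=1}^{k_n}\hat g_i\hat g_i^\top$ and $W_{n+1}=\beta W_n+G_{n+1}$.

Let $\mathbb E_n$ denote expectation given the history at the start of phase $n$. We assume:

(i.) The two noise draws in a step are independent of each other, of $u$, and of everything that determined $y$ and $\Pi$. This costs at most one repeated evaluation per phase.

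(ii.) The length $k_n\le\bar k$ is chosen at the start of the phase, and $K^{-1}\le k_n/(j_n+4)\le K$.

(iii.) The gradient data satisfy $\mathbb E_n\,k_n^{-1}\sum_i\|\hat g_i-\nabla f(y_i)\|^2\le\eta^2$.

Algorithm 1 simplifies the scheme of [1] in three ways. It takes $L$ and $\sigma$ as known, it does not store the finite-difference probes, and it does not revise old gradient estimates. For a noise-free quadratic, a quadratic surrogate gives $\eta=0$ as soon as the samples determine it.

### 2.2. Complexity

Put $\Delta_n=f(x_n)-f^*$, fix a target $\varepsilon$, and let $D\ge\Delta_0+q_1(W_0)/L$. If $W_0=\nabla f(x_0)\nabla f(x_0)^\top$, we may take $D=3\Delta_0$. We treat two classes of problems.

**(C)** Every $x$ with $f(x)\le f(x_0)$ is within distance $R$ of $X^*$. Set $\kappa=LR^2/\varepsilon$ and $N_0=\kappa$.

**(Q)** $f(x)-f^*\ge\frac m2\operatorname{dist}(x,X^*)^2$ for all $x$. Set $\kappa=L/m$ and $N_0=\kappa\log(2D/\varepsilon)$.

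In each class $N_0$ is the usual iteration count of gradient descent. Define

$$
N^*=N_0+\mathcal M_\beta\!\left(\frac{\kappa D}{\varepsilon}\right),\qquad \mathcal M_\beta(\omega)=\frac{\log(1+(1-\beta)\omega)}{1-\beta},\qquad \mathcal M_1(\omega)=\omega. \tag{2}
$$

**Retraining Theorem 1.** *Let $0<p<1$ and $0<\varepsilon\le\Delta_0$. There is a constant $C$, depending only on $K$ and $p$, such that in either class and under either rule,*

$$
N\ge CN^*\quad\text{and}\quad N\left(\bar k\sigma+\frac{\eta^2}L\right)\le\frac\varepsilon C\qquad\text{imply}\qquad \mathbb P(\Delta_N\le\varepsilon)\ge1-p .
$$

**Remark.** No spectral gap, eigenvalue decay or alignment condition is assumed, and $P$ does not appear. With exact data, flat-lining is therefore always temporary. For $\beta=1$ the memory term is $LR^2D/\varepsilon^2$ in class (C) and $LD/(m\varepsilon)$ in class (Q). For $\beta<1$ the memory length $1/(1-\beta)$, times a logarithm, is added to $N_0$.

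The proof rests on one fact, Lemma 5 below. *Once a direction has been active, the squared gradient later accumulated in that direction is at most twice the squared gradient later accumulated in the current active subspaces.* The second quantity is paid for by descent. A stalled method therefore sees almost no gradient along directions in which it has recently moved. By convexity, its gradients must instead correlate with a single fixed direction, whose eigenvalue cannot stay small.

## 3. Results

Both examples are solved analytically.

**Example 1. (A flat-line of maximal length)** Let $f=\frac m2\|x\|^2$, and let $x_0$ be orthogonal to the range of $W_0$. The iterate does not move until repeated copies of its small gradient compete with the old samples. The waiting time is the second term in (2).

**Retraining Theorem 2.** *Let $\kappa\ge4$, $D\ge4\varepsilon$ and $P\ge2$. Use the threshold rule, or the fixed rule with $j<P$. In each class there is a quadratic instance with these parameters and $\sigma=\eta=0$ such that, with probability at least $\frac12$, we have $\Delta_n>\varepsilon$ for all $n\le cN^*$. The constant $c>0$ depends only on $K$ and $\tau$.*

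Example 1 uses a special starting point. One might hope that a random start and random steps restore linear convergence.

**Example 2. (Full sphere)** Let $f=\frac12\|x\|^2$ on $\mathbb R^P$, $P\ge2$, with $L=1$ and $\sigma=\eta=0$. Use one active direction, retrain after every step, and keep all samples. Thus $j=k_n=\beta=1$.

**Retraining Theorem 3.** *In Example 2, suppose that $(x_0,W_0)$ has a Lebesgue density. Then almost surely:*

*(a) $W_n$ converges to a multiple of the identity.*

*(b) For a constant $c=c(P)>0$ and all large $n$,*
$$q_P\big(W_{\lfloor e^{cn}\rfloor}\big)\le q_1(W_n)+e^{-cn}.$$

*(c) $\sum_n\Delta_n<\infty$, but $\sum_{n\ge1}\Delta_n(\log n)^s=\infty$ for every $s>1$.*

*The density hypothesis holds when $x_0$ and $W_0$ are the last iterate and the sensitivity matrix of a STARS burn-in of at least $P+1$ steps from any nonzero point.*

**Remark.** By (a), the smallest eigenvalue must catch up with the largest. By (b), it takes exponentially long to do so. By (c), $\Delta_n\ge1/(n\log^3n)$ infinitely often. Plain STARS converges geometrically on the same function.

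## 4. Conclusion and Discussion

Table 1 compares step counts in class (C), for small noise, fixed $j$, and phases of length comparable to $j$.

| Method | Steps | Scope |
|---|---|---|
| STARS [2, 3] | $O(PLR^2/\varepsilon)$ | every $\varepsilon$ |
| Frozen subspace [1] | $O(jLR^2/\varepsilon)$ | $\varepsilon$ above a floor set by the inactive variables |
| Retraining, $\beta=1$ | $\Theta(jLR^2D/\varepsilon^2)$ | every $\varepsilon$ |
| Retraining, $\beta<1$ | $\Theta\big(jLR^2/\varepsilon+j\,\mathcal M_\beta(LR^2D/\varepsilon^2)\big)$ | every $\varepsilon$ |

*Table 1. Complexity of subspace random search.*

Hall and Carey attribute flat-lining to the threshold and to uninformative samples. Our results identify a further cause, present even with perfect data: old gradients are large and outweigh new ones. No fixed $\tau<1$ changes the worst-case exponent. Any fixed $\beta<1$ restores the rate of gradient descent.

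Our bounds count phases and steps, and they do not include the cost of producing the gradient data. Some information about inactive directions is indispensable, since a subspace separated by a spectral gap never changes under the fixed rule if every $\hat g_i$ lies in it. The tolerances on $\sigma$ and $\eta$ are sufficient, and we do not claim they are sharp. Finally, the experiments in [1] use phases of length $P$ or $2P$. For that choice the exponents in $\varepsilon$ are unchanged, but $K$ is of order $P/j$.

We do not know whether Theorem 3 extends to every strongly convex quadratic. If part (a) does, retraining erases the eigenvalue decay that motivates it.

---

# Technical Report

We first prove two deterministic lemmas about the matrices $W_n$. We then prove Theorems 1, 2 and 3 in order.

## A.1. Preliminaries

We use the monotonicity of eigenvalues in the semidefinite order, and interlacing for compressions and rank-one updates. We also use the following standard facts.

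- **Ky Fan's principle.** The sum $F_i(W)=q_1+\dots+q_i$ is the maximum of $\operatorname{tr}\Pi W$ over orthogonal projectors of rank $i$.
- **Ville's inequality.** A nonnegative supermartingale started at $V_0$ exceeds $V_0/a$ with probability at most $a$.
- **Weyl's formula [12].** Up to a constant, Lebesgue measure on real symmetric matrices is $\prod_{i<l}|q_i-q_l|\,dq\,dV$, where $dV$ is Haar measure on the eigenbasis.
- **Conditional Borel–Cantelli [13].** For adapted variables $Z_n\in[0,1]$, the series $\sum Z_n$ and $\sum\mathbb E_{n-1}Z_n$ almost surely converge or diverge together.

Set $q_{P+1}=0$. The first inequality in the next lemma is the "be the leader" argument of online learning [11].

**Retraining Lemma 4.** *For either rule there is a level $\theta(W)\in[q_{j+1}(W),q_j(W)]$, where $j$ is the dimension selected for $W$, with the following property. Let $W'=W+G$ with $G\succeq0$. Let $j'$ and $\Pi'$ be selected for $W'$, and put $e=\operatorname{tr}\Pi'G$. Then*

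$$
\sum_{i\le j'}\big(q_i(W')-q_i(W)\big)\le e,\qquad \theta(W')\le\theta(W)+e. \tag{3}
$$

*Proof:* By Ky Fan's principle, $F_{j'}(W')=\operatorname{tr}\Pi'W+e\le F_{j'}(W)+e$. This is the first inequality. Each of its summands is nonnegative, so $\theta=q_j$ works for the fixed rule.

For the threshold rule, define for $1\le i\le P$

$$
\xi_i=q_{i+1}+\frac{F_i}\tau-\operatorname{tr}W=\Big(\frac1\tau-1\Big)F_i-\sum_{l\ge i+2}q_l ,
$$

and let $\theta=\min(q_j,\xi_j)$. Since $F_j\ge\tau\operatorname{tr}W$, we have $\theta\ge q_{j+1}$.

The second expression shows that $\xi_i$ is nondecreasing in $i$. For $i<j$, minimality of $j$ gives $\xi_i\le\xi_{j-1}<q_j$, and so $\xi_i\le\theta$. For $i>j$ we have $q_i\le\theta$. Hence $\theta=\max_i\min(q_i,\xi_i)$.

In passing from $W$ to $W'$, the number $q_{j'}$ increases by at most $e$, and $\xi_{j'}$ increases by at most $(1/\tau-1)e\le e$. Therefore

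$$\theta(W')\le\min\big(q_{j'}(W),\xi_{j'}(W)\big)+e\le\theta(W)+e.\qquad\blacksquare$$

From now on, let $e_t=\operatorname{tr}\Pi_tG_t$.

**Retraining Lemma 5.** *Let $s<T$, $H=\sum_{t=s+1}^TG_t$ and $\mathcal E=\sum_{t=s+1}^Te_t$. Every unit vector $w$ satisfies*

$$w^\top Hw\le q_1(W_s)+\mathcal E.$$

*If $w\in\mathcal A_s$, then $w^\top Hw\le2\mathcal E$.*

*Proof:* First let $\beta=1$. By (3), $w^\top Hw\le q_1(W_T)\le q_1(W_s)+\mathcal E$.

For the second claim, put $\theta^*=\theta(W_s)+\mathcal E$ and $\Phi(W)=\sum_i(q_i(W)-\theta^*)_+$. By (3), every inactive eigenvalue of $W_t$ is at most $\theta^*$ for $s\le t\le T$. Only active eigenvalues contribute to $\Phi(W_t)$, so (3) also gives $\Phi(W_t)-\Phi(W_{t-1})\le e_t$. Thus $\Phi(W_T)\le\Phi(W_s)+\mathcal E$.

Let $B$ and $H_0$ be the compressions of $W_s$ and $H$ to $\mathcal A_s$. Let $\alpha$ be the largest eigenvalue of $H_0$, with unit eigenvector $w_0$. Put $B'=B+\alpha w_0w_0^\top\preceq B+H_0$. By monotonicity and interlacing,

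$$\Phi(B')\le\Phi(W_T)\le\Phi(W_s)+\mathcal E=\Phi(B)+\mathcal E .$$

By rank-one interlacing, the intervals $[q_i(B),q_i(B')]$ have disjoint interiors. Their total length is $\alpha$, and they lie in $[\theta(W_s),\infty)$. Their part above $\theta^*$ has length $\Phi(B')-\Phi(B)\le\mathcal E$. Their part below $\theta^*$ has length at most $\theta^*-\theta(W_s)=\mathcal E$. Hence $\alpha\le2\mathcal E$.

Now let $\beta<1$. Both rules are scale invariant, so the case just proved applies to the matrices $\beta^{s-t}W_t$, whose increments are $\beta^{s-t}G_t$. Every partial sum of $\beta^{s-t}(w^\top G_tw-e_t)$, starting at $t=s+1$, is therefore at most $q_1(W_s)$. For $w\in\mathcal A_s$, every partial sum of $\beta^{s-t}(w^\top G_tw-2e_t)$ is at most $0$. Summation by parts against the nonincreasing weights $\beta^{t-s}\le1$ gives both claims. $\blacksquare$

## A.2. Retraining Convergence

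Write $g_n=\nabla f(x_n)$ and $d_n=x_{n+1}-x_n\in\mathcal A_n$. Using the estimates $\hat g_i$ of phase $n$, define

$$
\rho_{n+1}^2=\frac1{k_n}\sum_i\|\hat g_i-g_{n+1}\|^2,\qquad c_n=\|\Pi_ng_n\|^2+L^2\|d_n\|^2+\rho_{n+1}^2 .
$$

Let $Y_0=q_1(W_0)$ and $Y_{n+1}=\beta Y_n+2c_n$.

**Retraining Lemma 6.** *Let $\ell\ge2$, $T=s+\ell-1$ and $S=\sum_{t=s}^Tc_t$. On every sample path,*

$$
\frac1{\ell-1}\sum_{t=s+1}^T\Delta_t\le\operatorname{dist}(x_s,X^*)\sqrt{\frac{2Y_s+6S}{\ell-1}}+\frac{4S}L. \tag{4}
$$

*Proof:* For $t\ge1$ and a unit vector $w$,

$$
e_t\le2\|\Pi_tg_t\|^2+2\rho_t^2,\qquad \langle g_t,w\rangle^2\le2w^\top G_tw+2\rho_t^2 .
$$

By (3), $q_1(W_t)\le\beta q_1(W_{t-1})+e_t$. Induction then gives $q_1(W_s)\le Y_s+2\|\Pi_sg_s\|^2$. Consequently

$$\sum_{t=s+1}^Te_t\le2S,\qquad q_1(W_s)+\sum_{t=s+1}^Te_t\le Y_s+2S.$$

Lemma 5 now yields, for unit vectors $w$ and $s\le i<T$,

$$
\sum_{t=s+1}^T\langle g_t,w\rangle^2\le2Y_s+6S,\qquad \sum_{t=i+1}^T\langle g_t,w\rangle^2\le10S\quad\text{if }w\in\mathcal A_i .
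$$

Let $x^*$ be the minimizer nearest to $x_s$. Convexity gives $\Delta_t\le\langle g_t,x_t-x^*\rangle$, so

$$
\sum_{t=s+1}^T\Delta_t\le\sum_{t=s+1}^T\langle g_t,x_s-x^*\rangle+\sum_{i=s}^{T-1}\sum_{t=i+1}^T\langle g_t,d_i\rangle .
$$

By Cauchy–Schwarz, the first term is at most $\|x_s-x^*\|\sqrt{(\ell-1)(2Y_s+6S)}$. The second is at most

$$\sqrt{10(\ell-1)S}\,\sum_{i=s}^{T-1}\|d_i\|\le\sqrt{10}\,(\ell-1)S/L.\qquad\blacksquare$$

The next lemma says that descent pays for $c_n$. Its one-step estimates follow [2, 3].

**Retraining Lemma 7.** *There is an absolute constant $C_1\ge1$ such that, with $\Gamma=C_1K$ and $\nu=C_1(\bar k\sigma+\eta^2/L)$,*

$$\mathbb E_nc_n\le\Gamma L\,\big(\Delta_n-\mathbb E_n\Delta_{n+1}+\nu\big).$$

*Proof:* Here $C$ denotes absolute constants, and we drop the index $n$ from $j$, $k$ and $\Pi$. Write a step as $y^+=y-h(\langle g,u\rangle+b)u$, where $g=\nabla f(y)$. If $\sigma=0$, then $b=0$. Otherwise smoothness and (i.) give

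$$\mathbb E[b^2\mid u]\le2\sigma^2/\mu^2+L^2\mu^2\|u\|^4/4.$$

Since $\mu^2$ is comparable to $\sigma/(Lj)$, we obtain $\mathbb Eb^2\le CL\sigma j$ and $\mathbb E\,b^2\|u\|^2\le CL\sigma j^2$. We also have $\|\mathbb E\,bu\|^2\le\mathbb Eb^2$ and $\mathbb E\langle g,u\rangle^2\|u\|^2=(j+2)\|\Pi g\|^2$. Therefore

$$
\begin{aligned}
\mathbb Ef(y^+)-f(y)&\le-h\|\Pi g\|^2+h\|\Pi g\|\sqrt{\mathbb Eb^2}+Lh^2\big((j+2)\|\Pi g\|^2+\mathbb E\,b^2\|u\|^2\big)\\
&\le-\tfrac h2\|\Pi g\|^2+C\sigma .
\end{aligned}
$$

With $a=h\|\Pi g\|^2+\sigma$, the same moments give

$$\|\mathbb E(y^+-y)\|^2\le Cha,\qquad \mathbb E\|y^+-y\|^2\le Ca/L.$$

Let $A$ be the $\mathbb E_n$-expectation of the sum of $a$ over the $k$ steps of the phase. Then

$$A\le2(\Delta_n-\mathbb E_n\Delta_{n+1})+Ck\sigma.$$

Split $y_i-y_0$ into its conditional means and a martingale. Since $kh\le K/(4L)$,

$$\mathbb E_n\|y_i-y_0\|^2\le C(kh+1/L)A\le CKA/L\qquad(0\le i\le k).$$

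It follows that $L^2\mathbb E_n\|d_n\|^2\le CKLA$. By smoothness and (iii.), $\mathbb E_n\rho_{n+1}^2\le2\eta^2+CKLA$. Finally, averaging

$$\|\Pi g_n\|^2\le2\|\Pi\nabla f(y_i)\|^2+2L^2\|y_i-y_0\|^2$$

over $0\le i<k$ gives $\|\Pi g_n\|^2\le2A/(kh)+CKLA\le CKLA$, because $kh\ge1/(4KL)$. Adding the three bounds proves the lemma. $\blacksquare$

*Proof of Theorem 1:* The symbol $\lesssim$ hides constants depending only on $K$ and $p$. Smoothness gives $\kappa\ge1$ in both classes. Let $\varepsilon'=p\varepsilon/2$, and take $C$ large enough that $\nu N\le\varepsilon'/2$.

**Step 1: deterministic sequences.** By Lemma 7, $V_n=\Delta_n+\nu(N-n)$ is a nonnegative supermartingale for $0\le n\le N$, and $V_0\le2\Delta_0$. Define

$$B_n=\Big\{\max_{t\le n}V_t\le4\Delta_0/p\Big\},\qquad \phi_n=\mathbb E[V_n\mathbf 1_{B_n}].$$

The sequence $\phi_n$ is nonincreasing. The inequalities of Ville and Markov give $\mathbb P(\Delta_N>\varepsilon)\le p/2+\phi_N/\varepsilon$. It therefore suffices to assume $\phi_N>\varepsilon'$ and deduce $N\lesssim N^*$.

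In class (C), convexity implies that a point with $f-f^*\le t\Delta_0$, $t\ge1$, lies within $tR$ of $X^*$. Put $r(\phi)=16LR^2/(p^2\phi)$ in class (C) and $r(\phi)=2L/m$ in class (Q). In both classes $r$ is nonincreasing, $r(\varepsilon')\lesssim\kappa$, and

$$L\,\mathbb E\big[\operatorname{dist}(x_s,X^*)^2\mathbf 1_{B_s}\big]\le r(\phi_s)\phi_s .$$

Define $\psi_0=q_1(W_0)/L$ and $\psi_{n+1}=\beta\psi_n+2\Gamma(\phi_n-\phi_{n+1})$. Lemma 7 and induction give $\mathbb E[Y_n\mathbf 1_{B_n}]\le L\psi_n$. The potential $z_n=\psi_n+3\Gamma\phi_n$ satisfies $z_0\le6\Gamma D$ and

$$z_n-z_{n+1}=(1-\beta)\psi_n+\Gamma(\phi_n-\phi_{n+1})\ge0. \tag{5}$$

**Step 2: progress in a window.** Let $\ell\ge2$, $s+\ell\le N$ and $\delta=\phi_s-\phi_{s+\ell}$. Lemma 7 gives $\mathbb E[S\mathbf 1_{B_s}]\le\Gamma L\delta$. Multiply (4) by $\mathbf 1_{B_s}$, take expectations, and use Cauchy–Schwarz:

$$
\phi_s-\delta-\frac{\varepsilon'}2\le\sqrt{\frac{r(\phi_s)\phi_s(2\psi_s+6\Gamma\delta)}{\ell-1}}+4\Gamma\delta .
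$$

If $\delta<\phi_s/(20\Gamma)$, the square root exceeds $\phi_s/4$, while $6\Gamma\delta<\phi_s$. Hence

$$
\ell\ge1+16\,r(\phi_s)\Big(1+\frac{2\psi_s}{\phi_s}\Big)\quad\Longrightarrow\quad\phi_{s+\ell}\le\Big(1-\frac1{20\Gamma}\Big)\phi_s. \tag{6}
$$

Starting from any $n_0\le N$, cover $[n_0,N]$ by consecutive windows of the least length allowed in (6). The last window may extend past $N$. The window starting at $s$ has length $\lesssim\kappa z_{n_0}/\phi_s$. The values $\phi_s$ at the starting points decrease geometrically and exceed $\varepsilon'$. Summing the lengths gives

$$N-n_0\lesssim\kappa z_{n_0}/\varepsilon. \tag{7}$$

Put $\lambda=1-\beta$ and $\omega=\kappa D/\varepsilon$. If $\lambda\omega\le1$, then $\mathcal M_\beta(\omega)\ge\omega\log2$, and (7) with $n_0=0$ finishes the proof.

**Step 3: discounting.** Suppose $\lambda\omega>1$. Starting at $0$, use consecutive windows of length

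$$\ell=\lceil1/\lambda\rceil+\big\lceil48\,r\big(z_s/(4\Gamma)\big)\big\rceil .$$

Every such window contained in $[0,N]$ reduces $z$ by at least $z_s/(80\Gamma)$:

- If $\psi_s\le\phi_s$, then $\phi_s\ge z_s/(4\Gamma)$. Thus (6) applies, and by (5) the reduction is at least $\phi_s/20$.
- If $\psi_s>\phi_s$, then $\psi_s\ge z_s/(4\Gamma)$. Since $\psi_{s+i}\ge\beta^i\psi_s$, the reduction is at least $(1-\beta^\ell)\psi_s\ge\psi_s/2$.

Stop when $z_s\le\varepsilon/(\lambda\kappa)$ or when time $N$ is passed. The number of windows is $\lesssim\log(1+\lambda\omega)$. The starting values $z_s$ decrease geometrically and exceed $\varepsilon'$, so the terms $r(z_s/(4\Gamma))$ sum to $\lesssim N_0$. These windows therefore have total length $\lesssim N^*$. By (7), the remaining time is $\lesssim1/\lambda\lesssim\mathcal M_\beta(\omega)$. $\blacksquare$

## A.3. The Lower Bound

*Proof of Theorem 2:* Take $f=\frac m2\|x\|^2$, with $m=4\varepsilon/R^2$ in class (C). In both classes $m\le\min(L,4L/\kappa)$. It suffices to give one instance for each term of (2).

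*The memory term.* Let $x_0$ lie on the last coordinate axis, with $\Delta_0=2\varepsilon$. In class (C) this means $\|x_0\|=R$. Let $W_0$ be $LD/2$ times the projector onto the first $j$ coordinates. Take $j=1$ for the threshold rule, and put $\tau=\frac12$ for the fixed rule.

The subspace remains orthogonal to $g_0$, and the iterate remains at $x_0$, as long as

$$\|g_0\|^2\sum_{t=1}^n\beta^{-t}<(1-\tau)LD/2.$$

Here $\|g_0\|^2=4m\varepsilon\le16L\varepsilon/\kappa$. For $\beta<1$ the sum equals $(\beta^{-n}-1)/(1-\beta)$, and $\log(1/\beta)\le2(1-\beta)$. By concavity of $\mathcal M_\beta$, the condition therefore holds for all $n<\frac{1-\tau}{64}\mathcal M_\beta(\kappa D/\varepsilon)$. The same is immediate for $\beta=1$.

*The term $N_0$.* Take $W_0=0$, with $\Delta_0=2\varepsilon$ in class (C) and $\Delta_0=D$ in class (Q). Each step satisfies

$$\|y^+\|\ge|1-hmZ^2|\,\|y\|,$$

where $Z=\langle y,u\rangle/\|y\|$ is conditionally centered normal with variance at most one.

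For a standard normal $Z$ and $0<a\le1/20$, the negative part of $\log|1-aZ^2|$ has mean $O(a)$. Indeed, it is at most $2aZ^2$ when $aZ^2\le\frac12$, and the remaining integrable singularity has exponentially small weight in $1/a$.

Since $k_nhm\le K/\kappa$, we obtain $\mathbb E\max_{n\le N}\log(\Delta_0/\Delta_n)=O(KN/\kappa)$. Markov's inequality gives the claim for $N\le cN_0$. $\blacksquare$

## A.4. The Sphere Function

*Proof of Theorem 3:* Let $v^i_n$ be orthonormal eigenvectors of $W_n$, in decreasing order of eigenvalue. The algorithm is

$$
x_{n+1}=x_n+(\zeta_n-1)\langle x_n,v^1_n\rangle v^1_n,\qquad W_{n+1}=W_n+x_{n+1}x_{n+1}^\top,
$$

where $\zeta_n=1-Z_n^2/20$ and the $Z_n$ are independent standard normals. We call these two maps the *step* and the *update*. Since $\mathbb E\zeta^2<1$, the number $\chi=-\mathbb E\log|\zeta|$ is positive. It is also finite.

**Step 1: summability.** Put $a_n=\langle x_n,v^1_n\rangle^2$. Then

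$$
\|x_{n+1}\|^2=\|x_n\|^2-(1-\zeta_n^2)a_n,\qquad \zeta_n^2a_n\le q_1(W_{n+1})-q_1(W_n)\le a_{n+1}. \tag{8}
$$

Taking expectations in the identity, given the initial state, shows that $\sum a_n<\infty$ almost surely. Thus the increasing sequence $W_n$ is bounded and has a limit $W_\infty$. Taking traces gives $\sum\|x_n\|^2<\infty$, which is the first half of (c).

**Step 2: an invariant measure.** Let $I(x,W)=\det[x,Wx,\dots,W^{P-1}x]$. If $\alpha_i$ are the coordinates of $x$ in an eigenbasis of $W$, the Vandermonde formula gives

$$|I|=\prod_i|\alpha_i|\prod_{i<l}(q_i-q_l). \tag{9}$$

The update preserves $I$, because $(W+xx^\top)^kx-W^kx$ lies in the span of $x,\dots,W^{k-1}x$. This is the classical invariance of controllability under feedback. The update is a shear, so it also preserves Lebesgue measure on pairs $(x,W)$ with $W$ symmetric.

The step multiplies both $|I|$ and Lebesgue measure by $|\zeta_n|$. For $\zeta_n\ne0$, both maps are therefore bijections of $\{I\ne0\}$ that preserve $\mathfrak m=dx\,dW/|I|$. By Weyl's formula and (9),

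$$\mathfrak m=\text{const}\cdot dV\,\prod_i dq_i\,\prod_i\frac{d\alpha_i}{|\alpha_i|}. \tag{10}$$

Write $I_n=I(x_n,W_n)$. Almost surely $I_n\ne0$ for all $n$, and $n^{-1}\log|I_n|\to-\chi$.

**Step 3: all gaps close.** Suppose $q_i(W_\infty)-q_{i+1}(W_\infty)=2d>0$. For large $n$, the $i$th gap is at least $d$ along the segment $W_n+t\,x_{n+1}x_{n+1}^\top$, $0\le t\le1$. The spectrum is simple there, since $I\ne0$.

Along this segment, let $b=\sum_{l>i}\alpha_l^2$, where the $\alpha_l$ are the eigencoordinates of $x_{n+1}$. First-order perturbation of the eigenvectors gives

$$
\frac{db}{dt}=-2\sum_{k\le i<l}\frac{\alpha_k^2\alpha_l^2}{q_k-q_l}\ge-\frac{2\|x_{n+1}\|^2}{d}\,b .
$$

Steps leave $b$ unchanged, and $b>0$ by (9). Since $\sum\|x_n\|^2<\infty$, the quantity $b$ stays bounded away from zero. This contradicts $x_n\to0$, and proves (a). Write $W_\infty=q_\infty\,\mathrm{Id}$.

**Step 4: no gap closes quickly.** Let $A=P+2$. We claim that almost surely, for all large $n$,

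$$q_i(W_n)-q_{i+1}(W_n)\ge n^{-A}\qquad(1\le i<P). \tag{11}$$

Fix a sequence of nonzero $\zeta_n$ for which the averages of $\log|\zeta_n|$ tend to $-\chi$. For an integer $B$, consider the initial states with $|I_0|\ge1/B$ and $\sup_n(\|x_n\|+\|W_n\|)\le B$. By (9), their eigencoordinates at time $n\ge1$ satisfy $e^{-Cn}\le|\alpha_i|\le B$, where $C$ does not depend on the state or on $n$.

By (10) and invariance, those states that violate (11) at time $n$ have $\mathfrak m$-measure $O(n^Pn^{-A})=O(n^{-2})$. By Borel–Cantelli, those that violate it infinitely often form an $\mathfrak m$-null set, and hence a Lebesgue-null set. A union over $B$, Fubini's theorem and Step 1 prove the claim.

**Step 5: one eigenvalue freezes.** Give the $i$th eigenvalue the weight

$$\gamma_i=|\alpha_i|\prod_{l\ne i}|q_i-q_l|.$$

Set

$$c_0=\frac\chi{4P},\qquad c=\frac{c_0}{2(AP+1)},\qquad T=\lfloor e^{cn}\rfloor .$$

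Take $n$ so large that from time $n$ onward (11) holds, $\|x_t\|\le1$, and all eigenvalue differences are at most one. For large $n$ we then have $\prod_i\gamma_i\le|I_n|\le e^{-\chi n/2}$. Some eigenvalue of $W_n$ therefore has weight at most $e^{-2c_0n}$. We follow it until time $T$, showing inductively that its weight stays at most $e^{-c_0n}$.

Consider the update from $W_t$ to $W_{t+1}$, where $n\le t<T$. Just before it, let the tracked eigenvalue be $q$, with eigenvector $v$, coordinate $\alpha=\langle x_{t+1},v\rangle$, and weight $\gamma\le e^{-c_0n}$. By (11),

$$|\alpha|\le\bar\alpha:=e^{-c_0n}T^{A(P-1)},\qquad\text{and}\qquad\bar\alpha\,T^{A+1}\le e^{-c_0n/2}.$$

Since $\|W_{t+1}v-qv\|\le\bar\alpha$, the matrix $W_{t+1}$ has an eigenvalue $q'$ with $|q'-q|\le\bar\alpha$. We track $q'$ next. Call its coordinate $\alpha'$ and its weight $\gamma'$.

Write the characteristic polynomials of $W_t$ and $W_{t+1}$ as $(z-q)\pi(z)$ and $(z-q')\tilde\pi(z)$. The matrix determinant lemma, applied in each direction, gives

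$$\alpha^2\pi(q)=(q'-q)\tilde\pi(q),\qquad \alpha'^2\tilde\pi(q')=(q'-q)\pi(q').$$

Since $\gamma=|\alpha\pi(q)|$ and $\gamma'=|\alpha'\tilde\pi(q')|$, it follows that

$$
\frac{\gamma'^2}{\gamma^2}=\frac{\pi(q')\tilde\pi(q')}{\pi(q)\tilde\pi(q)}\le\big(1+2\bar\alpha T^A\big)^{2P-2}.
$$

The inequality holds because every root of $\pi\tilde\pi$ is at distance at least $T^{-A}/2$ from $q$. For large $n$, all the updates up to time $T$ together multiply the weight by at most $2$.

A step multiplies the weight by $|\zeta_t|$ if the tracked eigenvalue is the largest, and otherwise leaves it unchanged. Once it is not the largest it never becomes so, because then $q_1(W_{t+1})\ge q+T^{-A}>q'$. The steps thus contribute a factor of at most

$$\sup_{t\ge n}\prod_{i=n}^{t-1}|\zeta_i|=e^{o(n)},$$

by the strong law of large numbers. The weight is at most $2e^{o(n)}e^{-2c_0n}\le e^{-c_0n}$, which closes the induction.

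The tracked eigenvalue starts at or below $q_1(W_n)$ and moves by at most $T\bar\alpha\le e^{-cn}$. This proves (b).

**Step 6: divergence.** By (8), (a) and (b), for all large $n$,

$$
\sum_{t\ge n}\zeta_t^2a_t\le q_\infty-q_1(W_n)\le q_\infty-q_P(W_T)+e^{-cn}\le\sum_{t>e^{cn}}\|x_t\|^2+e^{-cn}. \tag{12}
$$

Fix a rational $s>1$, and suppose that $\sum_t\|x_t\|^2(\log t)^s<\infty$. Multiplying (12) by $n^{s-1}$ and summing over $n$ gives $\sum_tt^s\zeta_t^2a_t<\infty$. Now

$$\mathbb E_t\min(1,t^s\zeta_t^2a_t)\ge\min(1,t^sa_t)\,\mathbb E\min(1,\zeta^2).$$

Conditional Borel–Cantelli therefore gives $\sum_tt^sa_t<\infty$, outside a null set. By (8), $\|x_n\|^2\le\sum_{t\ge n}a_t$. We have shown that almost surely, for every rational $s>1$,

$$\sum_n\|x_n\|^2(\log n)^s<\infty\quad\Longrightarrow\quad\sum_nn^{s-1}\|x_n\|^2<\infty .$$

The conclusion for one $s$ implies the hypothesis for every $s$. If the hypothesis held for any $s>1$, then $\sum_{t>n}\|x_t\|^2$ would decay faster than every power of $n$. But (a) and (11) give

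$$\sum_{t>n}\|x_t\|^2=\operatorname{tr}(W_\infty-W_n)\ge q_1(W_n)-q_P(W_n)\ge n^{-A}.$$

This contradiction proves (c).

**Step 7: the burn-in.** A noise-free STARS step sends $y\ne0$ to $y-h\langle y,u\rangle u$. The map $u\mapsto\langle y,u\rangle u$ has Jacobian $2\langle y,u\rangle^P$, which is nonzero almost everywhere. The burn-in iterates $(y_1,\dots,y_M)$ therefore have a joint density.

For $M\ge P+1$, the map

$$(y_1,\dots,y_M)\mapsto\Big(y_M,\ \sum_iy_iy_i^\top\Big)$$

is a submersion whenever $y_1,\dots,y_P$ are linearly independent. Hence $(x_0,W_0)$ has a density, for any fixed positive normalization of the sum. $\blacksquare$
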